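# THE ASYMPTOTICS OF S-ESTIMATORS OF A RANDOMIZED EFFECT WITH ARBITRARY CARRIERS AND OUTLIERS

Claude

*Autonomous unpublished manuscript*

We study the S-estimator of the coefficient of an i.i.d. randomized regressor which acts additively on the response. The other carriers include an intercept and are otherwise arbitrary. There may be $o(n)$ of them, and the S-criterion may select them from $e^{o(n)}$ candidate models. The linear model in these carriers may be wrong by bounded amounts everywhere, and by arbitrary amounts on any proportion of the sample below the nominal breakdown point $\varepsilon$. These departures must be independent of the randomization and of the errors. For smooth $\rho$ and i.i.d. errors with finite Fisher information, the classically studentized estimator is shown to be asymptotically standard normal whenever $\varepsilon<\varepsilon^*(\rho)$, even if the theoretical problem has many solutions. The constant $\varepsilon^*$ equals $(3+2\sqrt{21})/25=0.4866\ldots$ for the biweight and $\frac12$ for Andrews' wave. Above $\varepsilon^*$ the estimator can be inconsistent.

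*Key words and phrases.* S-estimators, varying dimension, outliers, randomized experiments, model selection, asymptotic normality.

## 1. Introduction

The S-estimators of Rousseeuw and Yohai (1984) are meant for data with outliers and leverage points. Most of their distribution theory excludes both.

Davies (1990) proved consistency for fixed carriers of dimension $k_n=o(n/\log n)$. His normality theorem requires a fixed dimension, a correct model with symmetric unimodal errors, and well-conditioned carriers of small leverage. Smucler (2016) obtained consistency for $k_n=o(n)$ and normality, under further design conditions, essentially for $k_n^3=o(n)$. For nonconvex criteria the expansions of Portnoy (1985) and Mammen (1989) concern some root of the estimating equations, which need not be the optimum. Dimensions proportional to $n$ are treated by Lei, Bickel and El Karoui (2018) for convex criteria and by Montanari and Saeed (2026) for Gaussian carriers. Omelka and Salibián-Barrera (2010) allow contamination, in fixed dimension and under uniqueness conditions.

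The classical proofs first show that the whole fit converges to the unique solution of a theoretical problem, and then expand about that solution. With outliers and arbitrary carriers there may be exponentially many solutions, far apart (Example 2). This threatens inference itself, because of two tied fits the estimator will prefer the one which makes the coefficient of interest look more significant.

We show that for a randomized regressor this does not happen. Below a critical breakdown point $\varepsilon^*(\rho)$, the textbook confidence region is asymptotically valid for arbitrary further carriers with $k_n=o(n)$ and for any proportion of outliers below the breakdown point. It remains valid when $k_n$ of $p_n$ carriers are selected by minimizing the scale, provided $k_n\log p_n=o(n)$. The errors need neither symmetry nor moments, and the sample is not split. Neither $\varepsilon^*$ nor $o(n)$ can be improved.

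The restrictions are as follows.

- The regressor of interest is i.i.d. and its effect is additive. Nothing is claimed about the other coefficients.
- The outliers do not depend on this regressor or on the errors, and the errors have finite Fisher information.
- The function $\rho$ is smooth. Least median of squares is not covered, nor are MM-estimators.
- For $\varepsilon\ge\varepsilon^*$, which includes $\varepsilon=\frac12$, we verify our conditions only for symmetric unimodal errors and a model which is correct outside a small fixed proportion of the sample.

Rosenbaum (2002) observed that residuals from any fit computed under a hypothesized effect give an exact randomization test. Our task is to show that the jointly optimized estimator behaves like such a test statistic. For least squares adjustment with many candidate carriers, Bloniarz et al. (2016) require $k_n\log p_n=o(\sqrt n)$. Wager et al. (2016) avoid this through Gaussian carriers or sample splitting. Both papers allow nonadditive effects.

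The proof compares the minimal scale with the scale obtained by freezing the fit of the other carriers. The difference has one sign, and an integration by parts shows that its mean is negligible. The difference is related to the search degrees of freedom of Tibshirani (2015). The idea that noise stabilizes an optimizer is familiar in online learning [Abernethy et al. (2014)].

Section 2 treats consistency and the constant $\varepsilon^*$, Section 3 the rate of convergence, and Section 4 asymptotic normality. We write $c$ and $K$ for small and large positive constants which may change from line to line. They depend only on the functions, distributions and constants named in the assumptions.

## 2. Consistency

We observe
$$y_i=z_i^T\theta_0+\mu_i+e_i,\qquad 1\le i\le n. \tag{1}$$
The vector $\mu=\mu(n)$ is nonrandom and unknown. It is fitted by an element $v$ of a nonrandom set $\mathscr V\subset\mathbb R^n$. In ordinary regression $\mathscr V$ is the column space of the other carriers, and the classical model is $\mu\in\mathscr V$. We fix $0<\varepsilon<1$ and assume the following throughout.

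**R1.** $\rho$ is even, $\rho(0)=1$, and $\rho$ vanishes outside $(-1,1)$. Its derivative $\psi$ is negative on $(0,1)$ and absolutely continuous on $\mathbb R$, and $\psi'$ has bounded variation.

**F1.** The $e_i$ are i.i.d. with an absolutely continuous density $f$. With $\varphi=-f'/f$, we have $I=\mathbb E\varphi(e_1)^2<\infty$.

**Z1.** The $z_i\in\mathbb R^q$ are i.i.d. and independent of the errors. Their law does not depend on $n$, and has finite fourth moments and a nonsingular covariance matrix $\Sigma$.

**D1.** $\mathscr V$ is a union of $N_n$ linear subspaces, each of dimension at most $k_n$ and each containing $\mathbf 1=(1,\dots,1)^T$. We put $d_n=k_n+\log N_n$.

**M1.** There are $\alpha>1-\varepsilon$ and $K_0$ such that, for each $n$, some $v\in\mathscr V$ satisfies $|\mu_i-v_i|\le K_0$ for at least $\alpha n$ indices.

The S-estimator $(\hat\theta,\hat v,\hat s)$ minimizes $s>0$ over $\theta\in\mathbb R^q$ and $v\in\mathscr V$ subject to
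$$\frac1n\sum_1^n\rho\Big(\frac{y_i-z_i^T\theta-v_i}{s}\Big)\ge1-\varepsilon. \tag{2}$$
A cutoff other than 1 in R1 would merely rescale $\hat s$.

A positive infimum is attained, as in Theorem 1 of Davies (1990). Indeed, along a minimizing sequence we may fix the subspace and the indices at which $\rho>0$, and the residuals at these indices stay in a compact subset of an affine space. Equality then holds in (2). Our positive results apply to every measurable choice of solution. Suprema and selections are measurable by Appendix C of Pollard (1984).

By equivariance we take $\theta_0=0$, $\mathbb Ez_1=0$ and $\Sigma=I_q$ in all proofs. We write $u_i=\mu_i+e_i$ and $u_i(\theta)=u_i-z_i^T\theta$.

**LEMMA 1.** *Let $\chi$ have compact support and bounded variation. Let $m_i$ be a function of $(e_i,z_i)$ with $\mathbb Em_i^2\le M^2$, and put*
$$W=\sup_{\theta,\,v\in\mathscr V,\,s>0}\Big|\sum_1^n\Big\{m_i\chi\Big(\frac{u_i(\theta)-v_i}{s}\Big)-\mathbb E\,m_i\chi\Big(\frac{u_i(\theta)-v_i}{s}\Big)\Big\}\Big|.$$
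*Then $\mathbb EW\le KM\sqrt{nd_n}$ and $\operatorname{Var}W\le KM^2n$.*

PROOF. The function $\chi$ is a mixture of indicators of half-lines with respect to a finite signed measure. For one subspace, the sets $\{i:u_i(\theta)-v_i>as\}$ form a Vapnik–Chervonenkis class of dimension $O(k_n+q)$, and likewise with $\ge$. By Sauer's lemma the union of the $N_n$ classes has dimension at most $Kd_n$.

Symmetrize and condition on the data. Dudley's entropy bound, together with the uniform bound on covering numbers for the weights $m_i^2$, bounds the conditional mean by $K(d_n\sum m_i^2)^{1/2}$ [van der Vaart and Wellner (1996), Corollary 2.2.8 and Theorem 2.6.4]. This gives the first claim.

Resampling $(e_i,z_i)$ changes $W$ by at most $K(|m_i|+|m_i'|)$. The Efron–Stein inequality gives the second claim. □

Let $R_n(v,s)$, $A_n(v,s)$, $B_n(v,s)$ and $C_n(v,s)$ be the values of
$$\frac1n\sum_1^n\mathbb E\chi\Big(\frac{u_i-v_i}{s}\Big)$$
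for $\chi(x)=\rho(x)$, $\psi(x)^2$, $-\psi'(x)$ and $-x\psi(x)$, respectively. Note that $\partial R_n/\partial s=C_n/s$.

Since $\int|f'|\le\sqrt I$, the density $f$ is bounded, and for bounded $\chi$
$$|\mathbb E\chi(e_1+a)-\mathbb E\chi(e_1+a')|\le\sqrt I\,\sup|\chi|\,|a-a'|. \tag{3}$$
Integration by parts gives
$$\mathbb E\psi'\Big(\frac{e_1+a}{s}\Big)=s\,\mathbb E\Big\{\psi\Big(\frac{e_1+a}{s}\Big)\varphi(e_1)\Big\}. \tag{4}$$
By R1 and (4), all four functions are Lipschitz in $s$ on compact subsets of $(0,\infty)$, uniformly in $v$ and $n$.

Put $R_n^*(s)=\sup_{v\in\mathscr V}R_n(v,s)$. The boundedness of $f$ and M1 provide constants $s_0,s_1,c_0>0$ with
$$R_n^*(s_0)\le\tfrac12(1-\varepsilon),\qquad R_n^*(s_1)\ge1-\varepsilon+c_0.$$
Moreover,
$$s\le s_1,\ \ R_n(v,s)\ge\tfrac12(1-\varepsilon)\quad\text{imply}\quad A_n(v,s)\ge c,\ \ C_n(v,s)\ge c. \tag{5}$$
To see this, note that the variables $(u_i-v_i)/s$ have uniformly bounded densities. For a small fixed $\tau$ they therefore place an average mass of at least $(1-\varepsilon)/4$ on $\tau\le|x|\le1-\tau$, where $|\psi|$ is bounded below.

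It follows that $R_n^*$ increases with slope at least $c$ on the part of $[s_0,s_1]$ where it exceeds $(1-\varepsilon)/2$. The theoretical scale $\sigma_n$ is the root of $R_n^*(\sigma_n)=1-\varepsilon$.

We do not require the theoretical fit to be unique. We require only that its intercept be well determined once everything else is fixed.

**U.** There is $\delta>0$ such that, for all large $n$, the set
$$\mathscr N=\{v\in\mathscr V:R_n(v,\sigma_n)\ge1-\varepsilon-\delta\}$$
meets every line $\{v+a\mathbf 1:a\in\mathbb R\}$ in a possibly empty interval, and $B_n(v,\sigma_n)\ge\delta$ on $\mathscr N$.

This often holds automatically. With $\sup\emptyset=0$, define
$$\varepsilon^*(\rho)=\sup\{\varepsilon'>0:\ \psi'+\omega^2(\rho-1+\varepsilon')\le0\text{ a.e. for some }\omega>0\}. \tag{6}$$

**THEOREM 1.** (i) *If $\varepsilon<\varepsilon^*(\rho)$, then* U *holds.*

(ii) *Let $\varepsilon$ be arbitrary, and let $f$ be even and nonincreasing on $\mathbb R_+$. Define $\sigma$ by $\mathbb E\rho(e_1/\sigma)=1-\varepsilon$ and suppose $\mathbb E\psi'(e_1/\sigma)<0$. There is $\gamma>0$ such that* M1 *and* U *hold whenever $\mu$ agrees with some $v^*\in\mathscr V$ outside at most $\gamma n$ indices.*

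PROOF. (i) Take $\varepsilon'>\varepsilon$ and $\omega$ as in (6), and put $\rho_0=\rho-1+\varepsilon'$. Integrating $\rho_0''+\omega^2\rho_0\le0$ against $\sin\omega(\cdot-x)$ over $[x,x+\pi/\omega]$ gives $\rho_0(x)+\rho_0(x+\pi/\omega)\le0$. Contracting two points towards the origin does not decrease $\rho_0$ at either. Hence
$$\rho_0(x)+\rho_0(x')\le0\qquad\text{if }|x-x'|\ge\pi/\omega. \tag{7}$$

The function $p(a)=R_n(v+a\sigma_n\mathbf 1,\sigma_n)-1+\varepsilon'$ is a mixture of translates of $\rho_0$. It inherits both (7) and $p''+\omega^2p\le0$. Suppose $p$ is positive at $a$ and at $a'>a$. Then $a'-a<\pi/\omega$, and for $a<b<a'$ Sturm comparison gives
$$p(b)\sin\omega(a'-a)\ge p(a)\sin\omega(a'-b)+p(a')\sin\omega(b-a)>0.$$
Thus $\{p>0\}$ is an interval, and on it $B_n=-p''\ge\omega^2p$. In particular $p$ is concave there. Condition U follows with $\delta=\frac12(\varepsilon'-\varepsilon)\min(1,\omega^2)$.

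(ii) M1 holds if $\gamma<\varepsilon$. The function $R(a,s)=\mathbb E\rho((e_1-a)/s)$ is nonincreasing in $|a|$, being a convolution of symmetric unimodal functions. For $s=\sigma$ its maximum at $a=0$ is strict. Also
$$\Big|R_n(v,s)-\frac1n\sum_1^nR(v_i-v_i^*,s)\Big|\le\gamma.$$
Hence $\sigma_n=\sigma+O(\gamma)$. Further, $\ell(v)=n^{-1}\sum\min(1,|v_i-v_i^*|)$ is uniformly small on $\mathscr N$ if $\gamma$ and $\delta$ are small.

If $v$ and $v+a\mathbf 1$ lie in $\mathscr N$, then $\min(1,|a|)\le\ell(v)+\ell(v+a\mathbf 1)$. So $\ell$ is small on the whole segment between them. By (3), $B_n(\cdot,\sigma_n)$ is close to $-\mathbb E\psi'(e_1/\sigma)>0$ on that segment. Thus $R_n(\cdot,\sigma_n)$ is concave along it, and U follows. □

**EXAMPLE 1.** By (7), $\varepsilon^*\le\frac12$ for every $\rho$. Andrews' wave $\rho(x)=\cos^2(\pi x/2)$, $|x|\le1$, attains this value with $\omega=\pi$.

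For the biweight, $\rho=w^3$ with $w=(1-x^2)_+$, and
$$\frac{\psi'+6}{1-\rho}=\frac{6(1+5w)}{1+w+w^2}.$$
The maximum of this ratio is $\beta=30/(1+2w_*)$, attained at $w_*=(\sqrt{21}-1)/5$. So $\psi'\le-6+\beta(1-\rho)$, and $\varepsilon^*\ge6/\beta$. Equality holds at $w=1$ and at $w=w_*$. A suitable mixture of these two points gives $\psi'$ the mean 0 and $1-\rho$ the mean $6/\beta$, which excludes any larger value in (6). Thus
$$\varepsilon^*=6/\beta=(3+2\sqrt{21})/25.$$

For $w\in\mathbb R^n$, let $S(w)$ be the infimum of those $s$ for which $n^{-1}\sum\rho((w_i-v_i)/s)\ge1-\varepsilon$ for some $v\in\mathscr V$. Then $\hat\theta$ minimizes $S(u(\theta))$.

Let $\mathscr G(\eta)$ consist of those $w$ for which the averages of $\rho$, $\psi^2$ and $-x\psi$ over the points $(w_i-v_i)/s$ lie within $\eta$ of $R_n(v,s)$, $A_n(v,s)$ and $C_n(v,s)$, for all $v\in\mathscr V$ and $s>0$. Let $\Delta_n$ be the largest value of $W/n$ in Lemma 1 for these three functions and $m_i=1$. Lemma 1 and (3) give
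$$\Delta_n\le K\sqrt{d_n/n}+o_p(1),\qquad u(\theta)\in\mathscr G(\Delta_n+K\|\theta\|)\ \text{ for all }\theta. \tag{8}$$

**LEMMA 2.** *Suppose* U *holds. There is $\eta_0>0$ such that the following is true for $\eta\le\eta_0$ and $w\in\mathscr G(\eta)$. The scale $s=S(w)$ lies in $[s_0,s_1]$, and $|s-\sigma_n|\le K\eta$. Every $v$ attaining it satisfies*
$$R_n(v,\sigma_n)\ge1-\varepsilon-K\eta,\qquad B_n(v,s)\ge c,\qquad A\ge c,\qquad C\ge c,$$
*where $A$ and $C$ are the averages of $\psi^2$ and $-x\psi$ over the points $(w_i-v_i)/s$.*

PROOF. If $\eta_0<\min(c_0,(1-\varepsilon)/2)$, then $s\in[s_0,s_1]$. At this scale the largest average of $\rho$ is exactly $1-\varepsilon$. Hence $|R_n^*(s)-R_n^*(\sigma_n)|\le\eta$, and the slope bound gives $|s-\sigma_n|\le K\eta$.

We also have $R_n(v,s)\ge1-\varepsilon-\eta$. With Lipschitz continuity this gives the first inequality, and with (5) it gives the last two. For small $\eta_0$ we obtain $v\in\mathscr N$, so that $B_n(v,s)\ge\delta-K\eta$. □

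**THEOREM 2.** (i) *If* U *holds, then $\min(1,\|\hat\theta-\theta_0\|^2)\le K\Delta_n$ whenever $\Delta_n\le\eta_0$. In particular $\hat\theta$ is consistent if $d_n=o(n)$.*

(ii) *Let $\varepsilon>\varepsilon^*(\rho)$. Take standard normal errors, $z_i=\pm1$ with equal probabilities, and $\mathscr V=\mathbb R\mathbf 1$. There are a uniformly bounded array $\mu$ and $a_0>0$ such that, with probability at least $\frac12-o(1)$, some solution has $|\hat\theta-\theta_0|>a_0$.*

PROOF. (i) Fix $v$ and put $r(a)=R_n(v+a\mathbf 1,\sigma_n)\le1-\varepsilon$. Given $a$ and $a'$, either one of $r(a),r(a')$ is below $1-\varepsilon-\delta$, or $r''\le-\delta/s_1^2$ between them. In both cases
$$r(a)+r(a')\le2(1-\varepsilon)-c\min(1,(a-a')^2).$$
The $z_i$ are identically distributed, so the mean of the left side of (2) at $(\theta,v,s)$ is $\mathbb ER_n(v+z_1^T\theta\,\mathbf 1,s)$. Taking $a=z_1^T\theta$ and $a'=z_2^T\theta$ shows that for $s=\sigma_n$ this mean is at most $1-\varepsilon-c\min(1,\|\theta\|^2)$.

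For $s\le s_0$ the mean is at most $(1-\varepsilon)/2$. Hence $s_0\le\hat s\le S(u)\le\sigma_n+K\Delta_n$. At $(\hat\theta,\hat v,\hat s)$ the mean is at least $1-\varepsilon-\Delta_n$. By monotonicity and Lipschitz continuity in $s$, it is at least $1-\varepsilon-K\Delta_n$ at $(\hat\theta,\hat v,\sigma_n)$. Comparing the two bounds proves (i).

(ii) The mechanism is that of Freedman and Diaconis (1982). Let $p$ range over even, bounded probability densities of compact support, and put
$$b(t)=\sup\Big\{\int\psi'p:\int\rho p=t\Big\},\qquad0<t<1.$$
This function is concave. It is positive near 0, since $\psi'>0$ on a set of positive measure and any amount of mass may be placed outside $[-1,1]$.

If $b(1-\varepsilon)\le0$, a supporting line at $1-\varepsilon$ would have a negative slope $-\omega^2$. Then $\int\{\psi'+\omega^2(\rho-1+\varepsilon)\}p\le0$ for all $p$, contradicting $\varepsilon>\varepsilon^*$. Hence some $p$ has $\int\rho p=1-\varepsilon$ and $\int\psi'p>0$.

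For the moment let the $\mu_i/M$ be i.i.d. with density $p$, independent of the $e_i$ and $z_i$. Put $r(a,s)=\mathbb E\rho((u_1-a)/s)$. The density of $u_1/M$ tends to $p$ in $L^1$ as $M\to\infty$. So for a large fixed $M$, at the root $s'$ of $r(0,s')=1-\varepsilon$, the function $r(\cdot,s')$ has a strict local minimum at 0. The root $\sigma$ of $\max_ar(a,\sigma)=1-\varepsilon$ is therefore smaller than $s'$. Consequently $r(a,\sigma)<1-\varepsilon$ on some interval $[-a_0,a_0]$.

A solution assigns levels $a_+$ and $a_-$ to the groups $z_i=1$ and $z_i=-1$, and $\hat\theta=(a_+-a_-)/2$. The uniform law of large numbers gives $\hat s\to\sigma$ and $r(a_\pm,\sigma)\to1-\varepsilon$ in probability. Thus $|a_\pm|>a_0$ with probability tending to 1.

Changing the signs of the $u_i$ in the second group preserves the law of the data and replaces $a_-$ by $-a_-$. For one of the two data sets, $|\hat\theta|>a_0$. This proves the claim for random $\mu$, and Fubini's theorem provides a nonrandom one. □

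## 3. The rate of convergence

We now assume U and write $\mathscr G=\mathscr G(\eta_0)$. For $w\in\mathscr G$ choose measurably a $v=v(w)$ attaining $s=S(w)$. In the notation of Lemma 2, put
$$g_i(w)=\frac{\psi((w_i-v_i)/s)}{sC},\qquad H(w)=\frac{B_n(v,s)}{s^2C}. \tag{9}$$
Set $g=0$ and $H=0$ outside $\mathscr G$. The $g_i$ and $H$ are uniformly bounded, and on $\mathscr G$ both $H$ and $\|g\|^2/n$ are at least $c$. As functions of $w$ they do not involve the $z_i$. Write
$$\Lambda(\theta)=\log S(u(\theta)),\qquad D(\theta)=\frac1n\sum_1^nz_i\,g_i(u(\theta)),\qquad J(\theta)=\int_0^1\theta^TD(\tau\theta)\,d\tau.$$

Let $\Omega_n$ be the event that $n^{-1}\sum\|z_i\|^2\le q+1$ and that $u(\theta)\in\mathscr G$ for all $\|\theta\|\le r_0$. By (8), $\mathbb P(\Omega_n)\to1$ if $d_n\le\kappa n$ and the constants $r_0$ and $\kappa$ are small enough.

**LEMMA 3.** *There is $K_1$ such that on $\Omega_n$, for $\|\theta\|\le r_0$ and $\|h\|\le1/K_1$,*
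$$\Lambda(\theta+h)\le\Lambda(\theta)+h^TD(\theta)+K_1\|h\|^2. \tag{10}$$
*This remains true if $D(\theta)$ is computed from any other $v$ attaining $S(u(\theta))$. On $\Omega_n$, for $\|\theta\|\le r_0$, the function $\Lambda(\theta)-K_1\|\theta\|^2$ is concave and $\Lambda(\theta)-\Lambda(0)=J(\theta)$.*

PROOF. Freeze $v$ and let
$$\Phi(\theta,\lambda)=\frac1n\sum_1^n\rho\big((u_i(\theta)-v_i)e^{-\lambda}\big).$$
On $\Omega_n$, for $\lambda$ in a bounded interval, its gradient is Lipschitz with a constant not depending on $v$. At $(\theta,\Lambda(\theta))$ its value is $1-\varepsilon$ and its gradient is $C(-D(\theta),1)$.

Put $l=h^TD(\theta)+K_1\|h\|^2$. Then $|l|\le K\|h\|$, with $K$ not depending on $K_1$, and
$$\Phi(\theta+h,\Lambda(\theta)+l)\ge1-\varepsilon+cK_1\|h\|^2-K\|h\|^2.$$
For large $K_1$ the right side is at least $1-\varepsilon$, which proves (10).

By (10), $\Lambda-K_1\|\cdot\|^2$ has at every point a supporting plane valid within a fixed radius. It is therefore concave. Also $\tau\mapsto\Lambda(\tau\theta)$ is Lipschitz, and (10) forces its derivative, where it exists, to equal $\theta^TD(\tau\theta)$. □

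The uniform law of large numbers controls $D$ only to order $\sqrt{d_n/n}$, which is too crude. The next lemma gains a factor $\|\theta\|$. The reason is that the fit at $\theta$ depends on the $z_i$ only through $u(\theta)$, which says little about them.

**LEMMA 4.** *For each fixed $\theta$,*
$$\theta^TD(\theta)=\|\theta\|^2H(u(\theta))+X+Y,$$
*where $\mathbb EX=0$, $\mathbb EX^2\le K\|\theta\|^2/n$, and*
$$|Y|\le K\|\theta\|^2\big(\|\theta\|+\sqrt{d_n/n}+Y'\big)$$
*for some $Y'\ge0$ with $\mathbb EY'^2\le1/n$.*

PROOF. Put $a_i=z_i^T\theta$ and $m_i=\mathbb E(a_i\mid u_i(\theta))$. We first show that
$$\mathbb Em_i^2\le K\|\theta\|^4. \tag{11}$$
Let $\chi$ be bounded, and write $f_a=f(\cdot+a)$ and $\bar\chi(a)=\int\chi f_a$. Since $\mathbb Ea_1=0$,
$$\mathbb E\,a_1\chi(e_1-a_1)=\tfrac12\mathbb E(a_1-a_2)\big(\bar\chi(a_1)-\bar\chi(a_2)\big).$$
The $L^2$ norm of $(\sqrt f)'$ is $\sqrt I/2$. Hence
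$$|\bar\chi(a)-\bar\chi(a')|\le\tfrac12\sqrt I\,|a-a'|\,\big(\|\chi\sqrt{f_a}\|_2+\|\chi\sqrt{f_{a'}}\|_2\big).$$
The Cauchy–Schwarz inequality now gives
$$\big(\mathbb E\,a_1\chi(e_1-a_1)\big)^2\le\tfrac14I\,\mathbb E(a_1-a_2)^4\;\mathbb E\chi(e_1-a_1)^2.$$
As $\chi$ is arbitrary, (11) follows.

Let $X=n^{-1}\sum(a_i-m_i)g_i(u(\theta))$. Given $u(\theta)$, the $g_i$ are constants and the $a_i-m_i$ are independent and centred. So $X$ has the stated properties.

It remains to consider $n^{-1}\sum m_ig_i(u(\theta))$. For nonrandom $v$ and $s\in[s_0,s_1]$, the function $a\mapsto\mathbb E\psi((u_i-v_i-a)/s)$ has a Lipschitz derivative, by (3). Expanding it at $a=0$ gives
$$\frac1n\sum_1^n\mathbb E\,m_i\psi\Big(\frac{u_i(\theta)-v_i}{s}\Big)=\frac1n\sum_1^n\mathbb E\,a_i\psi\Big(\frac{u_i-v_i-a_i}{s}\Big)=\frac{\|\theta\|^2B_n(v,s)}{s}+O(\|\theta\|^3).$$
Let $W$ be the supremum in Lemma 1 for $\chi=\psi$ and these $m_i$. Inserting the random $v$ and $s$ of (9), we obtain
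$$\Big|\frac1n\sum_1^nm_ig_i(u(\theta))-\|\theta\|^2H(u(\theta))\Big|\le K\|\theta\|^3+KW/n.$$
Outside $\mathscr G$ the left side vanishes. By (11) and Lemma 1, $\mathbb EW\le K\|\theta\|^2\sqrt{nd_n}$ and $\operatorname{Var}W\le K\|\theta\|^4n$. Take $Y'$ proportional to $|W-\mathbb EW|$. □

**THEOREM 3.** *Suppose* U *holds. There is $\kappa>0$ such that $d_n\le\kappa n$ implies $\hat\theta-\theta_0=O_p(n^{-1/2})$.*

PROOF. Choose $r_0$ and $\kappa$ so small that $K(r_0+\sqrt\kappa)$, with $K$ from Lemma 4, is less than half the lower bound for $H$ on $\mathscr G$. By Theorem 2 we may reduce $\kappa$ further so that $\mathbb P(\|\hat\theta\|\le r_0/2)\to1$.

Apply Lemma 4 at $\tau\theta$, divide by $\tau$ and integrate. By Lemma 3 there is $c_1>0$ such that, for $\|\theta\|\le r_0$,
$$\mathbb E\,1_{\Omega_n}\big(c_1\|\theta\|^2-\Lambda(\theta)+\Lambda(0)\big)_+\le K\|\theta\|/\sqrt n. \tag{12}$$

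Let $r\le r_0/2$. Cover the shell $r/2\le\|\theta\|\le r$ by a bounded number of cubes which meet it and have diameter $\gamma r$, where $\gamma\le\frac14$ and $K_1\gamma^2\le c_1/64$. Their vertices have norms between $r/4$ and $2r$.

By (12) and Markov's inequality, $\Lambda-\Lambda(0)\ge c_1r^2/32$ at all the vertices, except on a subset of $\Omega_n$ of probability at most $K/(r\sqrt n)$. By the concavity in Lemma 3, the value of $\Lambda$ in a cube is at least its smallest vertex value minus $K_1\gamma^2r^2$. Hence $\Lambda>\Lambda(0)$ on the whole shell.

Summing over those $r=2^{-j}r_0$, $j\ge1$, which exceed $M/\sqrt n$ gives
$$\mathbb P(\|\hat\theta\|>M/\sqrt n)\le K/M+o(1).\qquad\square$$

## 4. Asymptotic normality

We assume U and $d_n=o(n)$. Put
$$\xi=\frac1{\sqrt n}\sum_1^nz_ig_i(u),\qquad H_0=H(u),\qquad G_0^2=\frac{\|g(u)\|^2}{n},\qquad Q_n(t)=t^T\xi+\tfrac12H_0\|t\|^2.$$
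The random variables $H_0$ and $G_0$ need not converge.

**LEMMA 5.** *Uniformly for $t$ in compact sets,*
$$n\{\Lambda(t/\sqrt n)-\Lambda(0)\}=Q_n(t)+o_p(1).$$

PROOF. Fix $t$. Put $\theta=t/\sqrt n$ and $E_n=nJ(\theta)-Q_n(t)$. We shall show that $E_n$ is asymptotically nonpositive and that its mean tends to zero.

Freeze $v=v(u)$ and $s=S(u)$, and let $\Phi$ be as in Lemma 3. On $\Omega_n$, Taylor's formula gives
$$n\{\Phi(\theta,\log s)-(1-\varepsilon)\}=-C\,t^T\xi+\frac1{s^2}\int_0^1(1-\tau)\,\frac1n\sum_1^n(z_i^Tt)^2\psi'\Big(\frac{u_i(\tau\theta)-v_i}{s}\Big)d\tau.$$
By Lemma 1 with $m_i=(z_i^Tt)^2$, and by (3), the average equals $-\|t\|^2B_n(v,s)+o_p(1)$, uniformly in $\tau$. The right side is therefore $-CQ_n(t)+o_p(1)$.

Adding $l/n$ to $\log s$, where $l=O_p(1)$, adds $Cl+o_p(1)$ to the left side. For $l=Q_n(t)+\gamma$ with any $\gamma>0$, the constraint (2) then holds with probability tending to 1. By Lemma 3,
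$$(E_n)_+=o_p(1). \tag{13}$$

Lemma 4, applied at $\tau\theta$ and integrated, shows that $E_n$ is bounded in $L^2$. Since $\mathbb E\xi=0$, it also gives
$$\mathbb EE_n=\|t\|^2\int_0^1\tau\,\{\mathbb EH(u(\tau\theta))-\mathbb EH(u)\}\,d\tau+o(1). \tag{14}$$

To evaluate this we use the following result [Le Cam and Yang (1988); van der Vaart (1998), Section 25.5]. If a family of laws is differentiable in quadratic mean, so is the family of laws of any statistic, and its score is the conditional expectation of the original score.

By F1 and Z1, the laws of $(e_1-az_1^Tt,z_1)$ are differentiable in quadratic mean at $a=0$, with score $-\varphi(e_1)z_1^Tt$. The conditional expectation of this score given $e_1$ is zero. The squared Hellinger distance between the laws of $e_1-az_1^Tt$ and $e_1$ is therefore $o(a^2)$.

It follows that the total variation distance between the laws of $u(\tau\theta)$ and $u$ tends to zero, uniformly for $0\le\tau\le1$. As $H$ is bounded, (14) yields $\mathbb EE_n\to0$. By (13) and the $L^2$ bound, $\mathbb E(E_n)_+\to0$. Hence $\mathbb E|E_n|\to0$, which proves the claim for fixed $t$.

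Finally, on $\Omega_n$ the function
$$n\{\Lambda(t/\sqrt n)-\Lambda(0)\}-Q_n(t)-K_1\|t\|^2$$
is concave for $\|t\|\le r_0\sqrt n$. Pointwise convergence in probability of concave functions to a finite nonrandom limit is uniform on compact sets [Pollard (1991)]. □

To studentize we must show that the joint fit has essentially the same scores as the fit at the true $\theta$. Let $\hat A$, $\hat B$ and $\hat C$ be the averages of $\psi^2$, $-\psi'$ and $-x\psi$ over the standardized residuals
$$\hat x_i=(y_i-z_i^T\hat\theta-\hat v_i)/\hat s,$$
and put $\hat g_i=\psi(\hat x_i)/(\hat s\hat C)$.

**LEMMA 6.** *We have $\|\hat g-g(u)\|^2=o_p(n)$. Further,*
$$\frac{\hat A}{\hat s^2\hat C^2}=G_0^2+o_p(1),\qquad\frac{\hat B}{\hat s^2\hat C}=H_0+o_p(1).$$

PROOF. Adjoin to $z_i$ a standard normal coordinate $z_i'$, independent of everything else, and let $\Lambda'$ be the corresponding function on $\mathbb R^{q+1}$. All the assumptions continue to hold, and the functions $g$ and $H$ are unchanged. The estimator is still the one computed without the $z_i'$. Put
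$$\xi'=n^{-1/2}\sum z_i'g_i(u),\qquad\hat\xi'=n^{-1/2}\sum z_i'\hat g_i.$$
For fixed real $a$, Theorem 3 and Lemma 5, the latter in dimension $q+1$, give
$$n\{\Lambda'(\hat\theta,a/\sqrt n)-\Lambda'(\hat\theta,0)\}=a\xi'+\tfrac12H_0a^2+o_p(1).$$
Apply (10) at $(\hat\theta,0)$ with the minimizer $\hat v$. With probability tending to 1, the left side is at most $a\hat\xi'+Ka^2$. Taking $a=\pm\gamma$ with $\gamma$ arbitrarily small shows that $\xi'-\hat\xi'=o_p(1)$.

Given the data, this difference is centred normal with variance $\|\hat g-g(u)\|^2/n$. This proves the first claim. The second follows on taking norms.

By (4) and Lemma 1, used with $m_i=1$ and with $m_i=\varphi(e_i)$,
$$\frac{\hat B}{\hat s^2\hat C}=-\frac1n\sum_1^n\hat g_i\varphi(e_i)+o_p(1),\qquad H_0=-\frac1n\sum_1^ng_i(u)\varphi(e_i)+o_p(1).$$
The Cauchy–Schwarz inequality completes the proof. □

We come to the main result.

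**THEOREM 4.** *Suppose* R1, F1, Z1, D1 *and* M1 *hold and $k_n+\log N_n=o(n)$. Suppose that $\varepsilon<\varepsilon^*(\rho)$ or, more generally, that* U *holds. Then*
$$\frac{\sqrt n\,\hat B}{\hat s\,\hat A^{1/2}}\;\Sigma^{1/2}(\hat\theta-\theta_0)\Rightarrow N(0,I_q). \tag{15}$$
*If $\hat s_0$ is the minimal scale with $\theta$ held at $\theta_0$, then*
$$2n\,\frac{\hat B\hat C}{\hat A}\,\log\frac{\hat s_0}{\hat s}\Rightarrow\chi^2_q. \tag{16}$$
*If $f$ and $\sigma$ are as in Theorem* 1(ii) *and $\mu$ agrees with an element of $\mathscr V$ outside $o(n)$ indices, then for any $\varepsilon$*
$$\sqrt n(\hat\theta-\theta_0)\Rightarrow N\Big(0,\ \sigma^2\,\frac{\mathbb E\psi(e_1/\sigma)^2}{\{\mathbb E\psi'(e_1/\sigma)\}^2}\,\Sigma^{-1}\Big). \tag{17}$$

PROOF. With probability tending to 1, both $H_0$ and $G_0$ lie in $[c,K]$. Also $\xi=O_p(1)$. Theorem 3 and Lemma 5 therefore give
$$\sqrt n\,\hat\theta=-\xi/H_0+o_p(1),\qquad n\log(\hat s_0/\hat s)=\|\xi\|^2/(2H_0)+o_p(1).$$
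The $z_i$ are independent of $u$ and the $g_i(u)$ are bounded. Lyapunov's theorem, applied conditionally on $u$, shows that $\xi/G_0\Rightarrow N(0,I_q)$. By Lemma 6,
$$\frac{\hat B}{\hat s\hat A^{1/2}}=\frac{H_0}{G_0}+o_p(1),\qquad\frac{\hat B\hat C}{\hat A}=\frac{H_0}{G_0^2}+o_p(1).$$
This proves (15) and (16).

Under the last set of assumptions U holds by Theorem 1(ii). The proof of that theorem, with Lemma 2 for $\eta=\Delta_n$, shows that $s=S(u)\to\sigma$ and $\ell(v(u))\to0$ in probability. By (3),
$$\frac{G_0}{H_0}=\frac{sA^{1/2}}{B_n(v(u),s)}\to\frac{\sigma\{\mathbb E\psi(e_1/\sigma)^2\}^{1/2}}{-\mathbb E\psi'(e_1/\sigma)}$$
in probability, which gives (17). □

The matrix $\Sigma$ in (15) may be replaced by any consistent estimate. Since the arrays $\mu$ and $\mathscr V$ are arbitrary, the convergence in (15) and (16) is uniform over all those which satisfy the assumptions with given constants and a given $o(n)$ bound on $d_n$. Conditioning therefore extends the theorem to random carriers and outliers, with any dependence among themselves, provided they are independent of the $z_i$ and $e_i$.

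**EXAMPLE 2.** Take $\varepsilon<\varepsilon^*$, an even density $f$, and a one-way layout with $k_n$ groups of equal even size, where $k_n\to\infty$ and $k_n=o(n)$. In $[\varepsilon k_n]$ of the groups let half of the $\mu_i$ equal $M_n$ and half equal $-M_n$, with $M_n\to\infty$. Elsewhere let $\mu_i=0$. Then M1 holds with $\alpha=1-\varepsilon/2$.

In each contaminated group the level 0 is eventually not optimal, and reflecting the fitted level leaves $R_n$ unchanged. The theoretical problem thus has at least $2^{[\varepsilon k_n]}$ solutions. Nevertheless (15) and (16) hold.

**EXAMPLE 3.** Let the S-criterion choose the best $m_n$ of $p_n$ arbitrary carriers, with $z$ and the intercept always included. Then $d_n=O(m_n\log(ep_n/m_n))$. If this is $o(n)$, and the other assumptions of Theorem 4 hold, the selection may be ignored when making inferences about $\theta_0$. The same applies to a piecewise polynomial trend of fixed degree with $o(n)$ freely placed change points.

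**EXAMPLE 4.** Let $\mathscr V$ be the column space of carriers $x_i$, and let $z_i=\Gamma x_i+w_i$, where the $w_i$ satisfy Z1. Replacing $z_i$ by $w_i$ changes neither $\hat\theta$ nor the residuals. Theorem 4 therefore holds with $\Sigma$ the covariance matrix of $w_1$.

In particular, consider a linear model with an intercept and $o(n)$ jointly normal carriers, i.i.d. over the observations and independent of the errors. If $\varepsilon<\varepsilon^*$, then (15) applies to each slope, whatever the nonsingular covariance matrix of the carriers.

**EXAMPLE 5.** The condition $d_n=o(n)$ cannot be weakened in (15). Take the biweight, $q=1$ and $\mu=0$. Let $\mathscr V$ be spanned by $\mathbf 1$ and the first $\kappa n$ coordinate vectors. Here $\kappa>0$ is rational, $\varepsilon/(1-\kappa)<\varepsilon^*$, and $n$ runs through values for which $\kappa n$ is an integer.

The first $\kappa n$ residuals vanish. So $(\hat\theta,\hat s)$ is the S-estimator for the remaining observations, with $\varepsilon/(1-\kappa)$ in place of $\varepsilon$. Let $T'$ and $B'$ be the statistic (15) and the average $\hat B$ for that subsample. Theorem 4 gives $T'\Rightarrow N(0,1)$. The statistic for the full sample is
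$$T'\,\frac{6\kappa+(1-\kappa)B'}{(1-\kappa)B'}.$$
With probability tending to 1 we have $0<B'\le6$, and the factor multiplying $T'$ is then at least $1/(1-\kappa)$.
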